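# Sharp Memory Bounds for Incremental Learning with Streamed Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental projection learning (IPL) reproduces the batch learning result under correlated noise, when each example arrives with its noise covariances with the earlier ones. After $m$ examples it holds an $m\times m$ matrix. This paper determines how much of that storage an arbitrary one-pass learner can save. The results are asymptotic in $m$, worst-case over covariance matrices with eigenvalues in a known interval $[1,\kappa]$, and valid for regularly spread sample points.

For a function space of fixed dimension, keeping the generalization error within a factor $r$ of batch learning takes $\ell+O(\log\ell)$ bits for each of the $m^2/2$ covariance entries, where $\ell=\log_2(\kappa/\sqrt{r(r-1)})$ and $\kappa,\ell\ge2$. Thus, for large $\ell$, storing the whole matrix is optimal even in the leading constant. For a space of dimension $\mu$, we also find the exact best factors attainable with $o(m)$, $o(m\mu)$ and $o(m^2)$ bits, once the memory exceeds the preceding scale and $\mu^2$ by a logarithmic factor. For large $\kappa$ they are approximately $\kappa/4$, $\kappa/16$ and $\kappa/36$.

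**Keywords**

Incremental learning; Projection learning; Correlated noise; Memory lower bound; Kantorovich inequality

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $m$, $\mu$ | number of examples, dimension of the function space $H$ |
| $A$, $y$, $n$ | sampling operator, sample value vector, noise vector |
| $B$, $N$, $\theta$ | $B=AN$, $N=(A^\top A)^{-1/2}$, $\theta=N^{-1}f$ |
| $Q$, $\Lambda$ | noise covariance matrix, known set containing its eigenvalues |
| $\mathcal E(Q)$ | generalization error of batch projection learning |
| $\rho(S)$ | best error ratio attainable with $S$ bits |
| $S^*(r)$ | least number of bits attaining error ratio $r$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or operator norm, Frobenius norm |

## 1 Introduction

An incremental learner replaces its past by a summary, and is useful to the extent that the summary is small. With uncorrelated noise, recursive least squares keeps a summary whose size does not depend on the number $m$ of examples (Plackett, 1950). Recursions are also known for structured correlation models (Blum, 1966).

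Sugiyama and Ogawa (2001) treated arbitrary correlation. In their incremental projection learning (IPL), each example brings its noise covariances with the earlier ones, and the batch result is recovered exactly. Besides the current function, the update uses four objects, $V_m^\dagger$, $y^{(m)}$, $A_m$ and $U_m^\dagger$. In a space of dimension $\mu$ their sizes are $\mu^2$, $m$, $m\mu$ and $m^2$. It is natural to ask how much of this can be dropped if some generalization capability is given up.

The cost of ignoring the correlation altogether is classical. If the covariance matrix has condition number $\kappa$, least squares loses at worst the Kantorovich factor $(\kappa+1)^2/4\kappa$ (Watson, 1955; Bloomfield & Watson, 1975). This describes one estimator and does not limit other uses of the same memory.

Memory lower bounds for regression were given by Clarkson and Woodruff (2009), Dagan *et al.* (2019), Sharan *et al.* (2019) and Xu (2026), and for quadratic forms by Andoni *et al.* (2016). The work closest to our first theorem is Jenkinson Alvarez (2026). It gives the exact state dimension of ridge regression and, on a well-conditioned family, the exponent at which the error of one update decays with the number of stored bits. In these regression bounds, the quadratic cost is in the number of parameters. Here it is in the number of examples, and appears even when a single constant is learned. Polynomial approximation is known to limit linear solvers that use matrix-vector products (Dereziński *et al.*, 2026), but our learners may process their input in any way.

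In this paper, we prove two pairs of matching bounds, for regular sample points and worst-case covariance. The first gives the number of bits per covariance entry needed to approach batch learning, with the sharp leading term jointly in the condition number and the accuracy. The second gives the exact loss at the three subquadratic scales above. Section 2 formulates the problem. Section 3 states the results and Section 4 proves them. Section 5 gives numerical values.

## 2 Formulation of the memory-limited learning problem

Let $H$ be a real reproducing kernel Hilbert space of dimension $\mu$, identified with $\mathbf R^\mu$ by an orthonormal basis. The sample points determine an $m\times\mu$ sampling matrix $A$, assumed to have rank $\mu$. The sample values are
$$y=Af+n,\qquad En=0,\qquad Enn^\top=Q .$$
The eigenvalues of $Q$ lie in a known compact set $\Lambda$ with minimum $1$ and maximum $\kappa$. Put $N=(A^\top A)^{-1/2}$, $B=AN$ and $f=N\theta$, so that $B^\top B=I$ and $y=B\theta+n$. Batch projection learning, and hence IPL, returns $(A^\top Q^{-1}A)^{-1}A^\top Q^{-1}y$. Its mean squared error is
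$$\mathcal E(Q)=\operatorname{tr}\big[N^2(B^\top Q^{-1}B)^{-1}\big]\ge\operatorname{tr}N^2. \tag{1}$$

As in IPL, step $i$ reveals $y_i$, the variance $\sigma_i=Q_{ii}$, and the vector $q_i=(Q_{1i},\dots,Q_{i-1,i})^\top$.

**Definition 1 (Memory-limited learner)** *An $S$-bit learner has a state in $\{0,1\}^S$ and an independent random seed $\omega$. At step $i$, the new state is a measurable function of the old state, $(y_i,q_i,\sigma_i)$ and $\omega$. The result $\hat f$ is a measurable function of the last state and $\omega$. These functions may depend on $i$, $m$, $A$ and $\Lambda$.*

Computation and knowledge of the sample points are free, and neither linearity nor unbiasedness is required. Finitely many states cannot represent unbounded targets, so we restrict $f$ to $\mathcal F=\{f:\|Af\|\le m\}$. Projecting $\hat f$ onto this convex set cannot increase the error. We therefore always assume that $\hat\theta=N^{-1}\hat f$ satisfies $\|\hat\theta\|\le m$.

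The *error ratio* of a learner is the supremum of $E\|\hat f-f\|^2/\mathcal E(Q)$ over $f\in\mathcal F$ and all noise laws as above. Let $\rho(S)$ be its infimum over $S$-bit learners. Let $S^*(r)$ be the least $S$ for which some learner has error ratio at most $r$. Our lower bounds use only Gaussian noise.

All limits are taken as $m\to\infty$ with $\Lambda$ and $r$ fixed.

**Definition 2 (Regular sampling)** *A sequence of sampling matrices is regular if $\|A\|\|A^\dagger\|\le C_0$ for a constant $C_0$ and, for each $s\in[0,1]$, the first $\lfloor sm\rfloor$ rows $B_{[s]}$ of $B$ satisfy $\|B_{[s]}^\top B_{[s]}-sI\|\to0$.*

Regularity implies that $\mu=o(m)$ and that the largest row norm of $B$ tends to zero. For fixed $H$, it holds whenever $A^\top A/m$ converges to a nonsingular matrix along one sequence of sample points. This covers, almost surely, independent identically distributed points with a finite nonsingular second moment matrix. For trigonometric polynomials of growing degree and independent uniform points, it holds almost surely if $\mu\log m=o(m)$, by the matrix Chernoff bound (Tropp, 2012).

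## 3 Limits of incremental learning

In this section, the two main results are stated. Proofs of the lemmas are collected in the Appendix.

### 3.1 Number of bits per covariance entry

Our upper bounds use the weighted estimator
$$\hat f_W=(A^\top WA)^{-1}A^\top Wy$$
and the following form of the matrix Kantorovich inequality (Marshall & Olkin, 1990).

**Lemma 1** *If $aQ^{-1}\preceq W\preceq bQ^{-1}$ with $0<a\le b$, then $E\|\hat f_W-f\|^2\le\frac{(a+b)^2}{4ab}\,\mathcal E(Q)$.*

It is thus enough to store a rounded copy of $Q$. The first theorem shows that, to leading order, nothing better is possible.

**Theorem 1** *Let $\Lambda=[1,\kappa]$ with $\kappa\ge2$, let $r>1$, and suppose that*
$$\ell=\log_2\frac{\kappa}{\sqrt{r(r-1)}}\ge2 .$$

*(a) For any sampling matrices, $\limsup 2S^*(r)/m^2\le\ell+C$, where $C$ is an absolute constant.*

*(b) For regular sampling with fixed $\mu$, $\liminf 2S^*(r)/m^2\ge\ell-C'\log_2\ell$, where $C'$ depends only on $\mu$ and $C_0$.*

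For example, staying within a factor two of batch learning takes $(1+o(1))\log_2\kappa$ bits per entry as $\kappa\to\infty$. For fixed $\kappa$, the factor $1+\epsilon$ takes $(\frac12+o(1))\log_2(1/\epsilon)$ bits per entry as $\epsilon\to0$.

### 3.2 Learning with subquadratic memory

For $d=1,2,3$, let
$$\delta_d=\min\Big\{\max_{t\in\Lambda}|\phi(t)|:\ \deg\phi\le d,\ \phi(0)=1\Big\},\qquad \rho_d=\frac1{1-\delta_d^2}. \tag{2}$$
The polynomial $1-t/\kappa$ shows that $\delta_d<1$. When $\Lambda=[1,\kappa]$, the minimizer is a rescaled Chebyshev polynomial, and
$$\rho_d=\coth^2(d\vartheta),\qquad\cosh\vartheta=\frac{\kappa+1}{\kappa-1}. \tag{3}$$
In this case $\rho_1$ is the Kantorovich factor, and $\rho_d\sim\kappa/4d^2$ for large $\kappa$.

Let $\phi$ attain the minimum in eq.(2), and put
$$W=Q^{-1}(I-\phi(Q)). \tag{4}$$
This is a polynomial in $Q$ of degree at most $d-1$. By Lemma 1 with $a=1-\delta_d$ and $b=1+\delta_d$, the error ratio of $\hat f_W$ is at most $\rho_d$.

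These three estimators can be computed incrementally. Let $Y_i$ consist of the first $i$ rows of $(B,y)$, let $v_i^\top$ be its last row, and let $Q_i$ be the leading $i\times i$ block of $Q$. Then
$$Y_i^\top Q_iY_i=Y_{i-1}^\top Q_{i-1}Y_{i-1}+v_iq_i^\top Y_{i-1}+Y_{i-1}^\top q_iv_i^\top+\sigma_iv_iv_i^\top, \tag{5}$$
$$Q_iY_i=\begin{pmatrix}Q_{i-1}Y_{i-1}+q_iv_i^\top\\ q_i^\top Y_{i-1}+\sigma_iv_i^\top\end{pmatrix}. \tag{6}$$
For $d=1$ we accumulate $B^\top y$. For $d=2$ we keep $y$ and the matrix in eq.(5). For $d=3$ we keep $y$ and the matrix in eq.(6), whose Gram matrix is $Y_i^\top Q_i^2Y_i$.

Put $S_0=\mu^2$, $S_1=m$, $S_2=m\mu$ and $S_3=m^2$. These are the four sizes occurring in IPL. Each of the three estimators is optimal until the memory reaches the next size.

**Theorem 2** *Let the sampling be regular, with $\mu$ allowed to grow, and let $d\in\{1,2,3\}$.*

*(a) If $S\ge C(S_0+S_{d-1})\log m$ for a suitable absolute constant $C$, then $\limsup\rho(S)\le\rho_d$.*

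*(b) If $S=o(S_d)$, then $\liminf\rho(S)\ge\rho_d$.*

Since $\delta_3=0$ exactly when $\Lambda$ has at most three points, we obtain a dichotomy.

**Corollary 1** *If $\Lambda$ has at most three points, eqs.(4) and (6) give exactly the batch result from $O(m\mu)$ stored real numbers. If $\Lambda$ has at least four points and the sampling is regular, no learner with $o(m^2)$ bits has error ratio tending to one.*

## 4 Proofs of Theorem 1 and Theorem 2

We first collect the tools.

**Proposition 1** *(Vershynin, 2018, Corollary 4.4.8) Let a symmetric $t\times t$ matrix have independent centered entries on and above the diagonal, each either bounded by $s$ or Gaussian with variance at most $s^2$. With probability at least $1-4e^{-t}$, its norm is at most $Cs\sqrt t$, where $C$ is absolute.*

The next lemma recovers the coefficients of a nearly affine function when the law of its argument is only roughly known.

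**Lemma 2** *Let $P=\mathcal N(\bar z,\Sigma)$ and $P'=\mathcal N(\bar z',\Sigma')$ satisfy*
$$\|\Sigma'^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\|_F\le\tfrac14,\qquad\|\Sigma'^{-1/2}(\bar z-\bar z')\|\le\tfrac14 .$$
*Let $h$ be a bounded measurable vector function, and let $\hat T$ be the linear part of an affine function nearest to $h$ in $L^1(P')$. Then, for all $T$ and $c$,*
$$\|(\hat T-T)\Sigma'^{1/2}\|\le4\big(E_P\|h(z)-Tz-c\|^2\big)^{1/2}.$$

The following is a matrix form of the worst-case construction for conjugate gradients due to Greenbaum (1979).

**Lemma 3** *If $\Lambda$ has more than $d$ points, there is a symmetric tridiagonal matrix $J=(J_{ij})_{i,j=0}^d$ with eigenvalues in $\Lambda$ whose leading $d\times d$ block $J'$ satisfies $(J^{-1})_{00}=\rho_d\,(J'^{-1})_{00}$.*

The last lemma consists of two standard estimates (cf. Russo & Zou, 2016; Marcus & Pisier, 1981).

**Lemma 4** *Let $M$ take at most $2^S$ values. If $g$ is a standard Gaussian vector, then $E\|E[g\mid M]\|^2\le2S$. If $O$ is a Haar orthogonal $k\times k$ matrix, then $E\|E[O\mid M]\|_F^2\le6S/k$.*

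### 4.1 Upper bounds

The event $\|n\|>m^2$ has probability at most $\kappa/m^3$, and the squared error never exceeds $4m^2\|N\|^2$. By eq.(1), this event contributes $o(1)$ to the error ratio. Outside it, $\|y\|\le2m^2$, and each sample value can be stored to precision $m^{-10}$ in $O(\log m)$ bits. A uniform perturbation of size $o(1)$ in $\hat\theta$ also changes a bounded error ratio by $o(1)$.

**(Proof of Theorem 1(a))** Put $\eta=\sqrt{r(r-1)}$. Round each arriving entry of $Q$, independently and without bias, to an adjacent multiple of $c\eta/\sqrt m$. For a small absolute $c$, Proposition 1 shows that the rounded matrix satisfies $\|\tilde Q-Q\|\le\eta$ except with probability $4e^{-m}$. In that case
$$Q\preceq\tilde Q+\eta I\preceq(1+2\eta)Q .$$
By Lemma 1, the weight $W=(\tilde Q+\eta I)^{-1}$ gives the ratio $1+\eta^2/(1+2\eta)$. This is strictly less than $r$, since $\eta\ge r-1$. So the error ratio is at most $r$ for large $m$.

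Let $D=m(m+1)/2$, and regard entries that have not yet arrived as zero. Since $\|Q\|_F\le\kappa\sqrt m$, the stored integers always form a point of $\mathbf Z^D$ of norm $O(2^\ell\sqrt D)$. Comparing volumes, there are at most $2^{D(\ell+O(1))}$ such points. The sample values add $O(m\log m)$ bits. ■

**(Proof of Theorem 2(a))** Run the recursions of Section 3.2, rounding to multiples of $m^{-10}$ after every step. When $\|n\|\le m^2$, this stores $O(S_0+S_{d-1})$ numbers of $O(\log m)$ bits. Each number is updated at most $m$ times, so the computed $B^\top WB$ and $B^\top Wy$ have errors $O(m^{-6})$. Since $B^\top WB\succeq(1-\delta_d)I/\kappa$, the resulting error in $\hat\theta$ is $O(m^{-4})$. Lemma 1 completes the proof. ■

### 4.2 Lower bound on the number of bits

**(Proof of Theorem 1(b))** We hide a random matrix in the covariance of the early examples and recover it from the state of the learner. Knowledge of the matrix to accuracy $s$ lets us construct a continuation of the stream that reveals it to accuracy about $\sqrt{\eta s}$. This step is then repeated. Giving the coarser layers to the decoder is the idea of augmented indexing (Miltersen *et al.*, 1998; Clarkson & Woodruff, 2009).

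Fix a learner with error ratio at most $r$. Put $\epsilon=r-1$, so that $\epsilon\le\min(\eta,\eta^2)$.

*Step 1: The hidden matrix.* Let $L=\lceil\ell\rceil+L_0$, where $L_0$ is a sufficiently large absolute constant. Let $C_1\ge1$ be a constant depending only on $\mu$ and $C_0$, to be fixed in Step 4. Put
$$\eta_1=C_1L^3\eta,\qquad s_0=\kappa/L^2,\qquad s_{j+1}=\sqrt{\eta_1s_j},\qquad p=\lceil\log_2\ell\rceil .$$
If $s_0\le\eta_1$, then $\ell\le\log_2(C_1L^5)$ and the claim is trivial for large $C'$. Otherwise the $s_j$ decrease, and $\eta_1\le s_p\le2\eta_1$.

Let $k=\lfloor m/(L+2)\rfloor$. Divide the stream into consecutive parts a, b and c, containing $Lk$ examples, $k$ examples and the rest. These letters denote the corresponding rows of $B$, $y$ and $n$. By regularity, $B_c^\top B_c\succeq I/(2L)$ for large $m$. Fix a unit vector $w$ in the range of $B_c$.

Divide part a into $L$ groups of size $k$. Let $X=X^{(0)}+\dots+X^{(p)}$ be a sum of independent symmetric $Lk\times Lk$ matrices with zero diagonal blocks. Each summand has $D=\binom L2k^2$ independent centered Gaussian entries above the diagonal blocks. Their variance is $(s_j^2-s_{j+1}^2)/k$ for $j<p$, and $s_p^2/k$ for $j=p$. Put
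$$\beta=0.7\kappa,\qquad G=10^4X/\beta,\qquad Z=(I+G)/100 .$$

A *probe* consists of a group $K$, an index $i$ in a later group, and a scale $j<p$. There are $O(m)$ probes. For each probe, let $e\in\mathbf R^k$ consist of the entries $(K,i)$ of $X^{(j)}+\dots+X^{(p)}$. Thus $e\sim\mathcal N(0,s_j^2I/k)$. Call $X$ *good* if

- $\|G\|\le0.1$;
- every row of $ZB_a$ has norm at most $1/L$;
- $\big|\|e\|^2-s_j^2\big|\le\min(s_j^2,0.1)$ for every probe.

Here and below, conditioning on $X$ includes its layers. The probability that $X$ is good tends to one. Indeed, Proposition 1 gives $\|G\|=O(L^{-3/2})$. The rows of $B_a$ tend to zero uniformly, and those of $GB_a$ are Gaussian with covariance $O(1/m)$. The last condition follows from chi-square concentration and a union bound.

*Step 2: The noise.* For good $X$ and a probe, put
$$\lambda=Ls_j+1.2,\qquad\Omega=1.2I+\lambda^{-1}(s_j^2-\|e\|^2)ww^\top .$$
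Note that $\|e\|/\lambda\le2/L$. Take independent vectors $n_a\sim\mathcal N(0,\beta(I+G)^{-1})$, $g\sim\mathcal N(0,\lambda I_k)$ and $\xi\sim\mathcal N(0,\Omega)$, and set
$$\nu=Zn_a,\qquad n_b=\nu_K+g,\qquad n_c=w\,(\nu_i-e^\top g/\lambda)+\xi. \tag{7}$$
The covariance of $(n_a,g,\xi)$ has eigenvalues in $[1.1,0.9\kappa]$. The map from this vector to $n$ is a product of two shears, whose off-diagonal parts have norms at most $0.011$ and $2/L$. The map and its inverse therefore have squared norms at most $1.1$. Hence $I\preceq Q\preceq\kappa I$.

Write $\beta_0=10^{-4}\beta$. Then $\operatorname{Cov}(\nu,n_a)=\beta I/100$ and $\operatorname{Cov}(\nu)=\beta_0I+X$. It follows that
$$\begin{aligned}
\operatorname{Cov}(n_b)&=(\beta_0+\lambda)I,\\
\operatorname{Cov}(n_b,n_c)&=(X_{Ki}-e)w^\top,\\
\operatorname{Cov}(n_c)&=1.2I+(\beta_0+s_j^2/\lambda)ww^\top .
\end{aligned}$$
Thus *all covariances revealed after part a are determined by the probe and $X^{(0)},\dots,X^{(j-1)}$*. Part a itself does not depend on the probe.

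*Step 3: The learner is close to an affine function.* Draw $\theta\sim\mathcal N(0,mI)$ independently. Define
$$\tilde y_b=y_b-(Zy_a)_K,\qquad\tilde y_c=y_c-w(Zy_a)_i ,$$
and define $\tilde B_b$, $\tilde B_c$ by the same formulas with $B$ in place of $y$. Put $\hat B_c=\tilde B_c+we^\top\tilde B_b/\lambda$. Eq.(7) yields three observations with independent noises:
$$y_a=B_a\theta+n_a,\qquad\tilde y_b=\tilde B_b\theta+g,\qquad\tilde y_c+we^\top\tilde y_b/\lambda=\hat B_c\theta+\xi. \tag{8}$$
We have $\|\tilde B_b\|\le2$ and $\|\hat B_c-B_c\|\le5/L$. So both $\|\hat B_c^\top w\|$ and the least singular value of $\hat B_c$ are at least $1/(2\sqrt L)$. Since $\Omega\preceq1.3I$, it follows that
$$I/(6L)\preceq B^\top Q^{-1}B\preceq I .$$

Let $\Gamma=(B^\top Q^{-1}B+I/m)^{-1}$, so that $\Gamma\succeq I/2$. The posterior mean of $\theta$ is $\theta^*=\Gamma B^\top Q^{-1}y$. By eq.(8), the coefficient of $y_b$ in $\theta^*$ is
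$$T_b=\frac{\Gamma\tilde B_b^\top+ue^\top}{\lambda},\qquad u=\Gamma\hat B_c^\top\Omega^{-1}w. \tag{9}$$
Since $w$ is an eigenvector of $\Omega$, we have $\|u\|\ge1/(6\sqrt L)$.

The event $\|\theta\|>m$ has exponentially small probability. Hence the guarantee of the learner and the orthogonality property of the posterior mean give
$$\operatorname{tr}(N^2\Gamma)+E\|N(\hat\theta-\theta^*)\|^2\le r\,\mathcal E(Q)+o(\|N\|^2).$$
Here $\operatorname{tr}(N^2\Gamma)=\mathcal E(Q)-o(\|N\|^2)$ and $\mathcal E(Q)\le6L\mu\|N\|^2$. Therefore, uniformly over good $X$ and probes,
$$E\|\hat\theta-\theta^*\|^2\le6C_0^2\mu L\epsilon+o(1). \tag{10}$$

*Step 4: Decoding.* Let $\mathcal N(\theta_a,\Gamma_a)$ be the law of $\theta$ given $X$ and $y_a$. Let $\tilde B$ be $\tilde B_b$ stacked over $\tilde B_c$, and pad $e$ and $w$ with zeros to the length of $z=(y_b,y_c)$. Given $X$ and $y_a$, the vector $z$ has the law $P=\mathcal N(\bar z,\Sigma)$, where
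$$\begin{aligned}
\bar z&=\big((Zy_a)_K,\ w(Zy_a)_i\big)+\tilde B\theta_a,\\
\Sigma&=\Sigma_0-ew^\top-we^\top,\\
\Sigma_0&=\tilde B\Gamma_a\tilde B^\top+\operatorname{diag}\big(\lambda I,\ 1.2I+s_j^2ww^\top/\lambda\big).
\end{aligned} \tag{11}$$
The decoder does not know $e$, so we show that $\Sigma_0$ may be used in place of $\Sigma$.

Clearly $e^\top\Sigma_0^{-1}e\le\|e\|^2/\lambda$. Also $\Gamma_a^{-1}\preceq(1.1/\beta+1/m)I\preceq(2/\lambda)I$. Hence $\Sigma_0\succeq\frac\lambda2FF^\top$ for the linear map $F(t,g)=\tilde Bt+(g,0)$. The vector $B_c^\dagger w$ has norm at most $\sqrt{2L}$, and $\tilde B_c$ maps it to $(1-\alpha)w$ with $|\alpha|\le\sqrt{2/L}$. So $\tilde B_ct=w$ for some $t$ with $\|t\|\le2\sqrt L$. The padded $w$ then equals $F(t,-\tilde B_bt)$, which implies $w^\top\Sigma_0^{-1}w\le40L/\lambda$. Consequently
$$\|\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}\|_F\le2\sqrt{40L}\,\|e\|/\lambda\le26/\sqrt L\le1/5. \tag{12}$$

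Define one message $M$, common to all probes. It contains the state of the learner after part a, and the following quantities rounded to multiples of $m^{-4}$:
$$Zy_a,\quad ZB_a,\quad\theta_a,\quad\Gamma_a,\quad\text{and the pair }(\Gamma,u)\text{ of every probe}.$$
These are $O(m)$ numbers. If $X$ is not good, or one of the numbers exceeds $m$ in absolute value, $M$ is a failure symbol. This has probability $o(1)$, because $E\|y_a\|^2$ and $E\|\theta_a\|^2$ are $O(m)$ and the other quantities are bounded. The message takes at most $2^{S+O(m\log m)}$ values.

Suppose that $M$ is not the failure symbol, and that $M$, $\omega$ and $X^{(0)},\dots,X^{(j-1)}$ are given. By Step 2, the output $\hat\theta$ of the learner on a probe of scale $j$ is then a known function $h(z)$. Substituting the rounded numbers into $\bar z$ and $\Sigma_0$ gives a known law $P'=\mathcal N(\bar z',\Sigma')$ with
$$\|\bar z'-\bar z\|=o(1),\qquad\|\Sigma'-\Sigma_0\|_F=o(1),\qquad\Sigma'\succeq\operatorname{diag}(\lambda I,I).$$
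By eq.(12), Lemma 2 applies. It provides a known matrix $\hat T_b$ such that
$$\sqrt\lambda\,\|\hat T_b-T_b\|\le4\Delta,\qquad\Delta^2=E\big[\|\hat\theta-\theta^*\|^2\mid X,y_a,\omega\big].$$

Eq.(9) gives $e=(\lambda T_b-\Gamma\tilde B_b^\top)^\top u/\|u\|^2$. Inserting $\hat T_b$ and the rounded numbers produces an estimate with $\|\hat e-e\|\le25\sqrt{\lambda L}\,\Delta+o(1)$. On failure put $\hat e=0$, which adds $o(1)$ to the mean squared error. Eq.(10) now shows that, for large $m$,
$$E\|\hat e-e\|^2\le\tfrac12C_1L^3\epsilon\,(s_j+1)\le\eta_1s_j=s_{j+1}^2. \tag{13}$$
The first inequality fixes $C_1$. The constants leading to it depend only on $\mu$ and $C_0$, and not on the values of the $s_j$. The second uses $C_1L^3\epsilon\le\min(\eta_1,\eta_1^2)$ and $\eta_1\le s_j$.

*Step 5: Counting information.* The probes of scale $j$ partition the $D$ free entries. The vector $e$ differs from the corresponding part of $X^{(j)}$ by a vector of mean squared norm $s_{j+1}^2$. By eq.(13), the entries of $X^{(j)}$ are therefore estimated with average mean squared error at most $4s_{j+1}^2/k$.

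Estimating $D$ independent Gaussians of variance $v$ with average mean squared error $v'$ requires $\frac D2\log_2(v/v')$ bits of mutual information (Cover & Thomas, 2006, Chapter 10). Since $X^{(j)}$ is independent of the earlier layers and $\omega$,
$$I\big(M;X^{(j)}\mid X^{(0)},\dots,X^{(j-1)},\omega\big)\ge\frac D2\log_2\max\Big(1,\frac{s_j^2-s_{j+1}^2}{4s_{j+1}^2}\Big)\ge D\Big(\log_2\frac{s_j}{s_{j+1}}-2\Big).$$
Summing over $j<p$ by the chain rule, we obtain
$$S+O(m\log m)\ge D\big(\ell-\log_2(2C_1L^5)-2p\big).$$
Finally, $2D/m^2\to L(L-1)/(L+2)^2\ge1-5/L$, and $\ell\le L$. This proves the claim. ■

### 4.3 Lower bound for subquadratic memory

**(Proof of Theorem 2(b))** We use the argument behind the van Trees inequality (Gill & Levit, 1995), with the score conditioned on a message as in Barnes *et al.* (2020).

*Step 1: A score inequality.* Let the coordinates of $\theta$ be independent, with density proportional to $\cos^2(\pi t/(2\sqrt m))$ on $[-\sqrt m,\sqrt m]$. Then $f\in\mathcal F$, and the joint density $\varpi$ satisfies $E\|\nabla\log\varpi\|^2=\pi^2\mu/m$. For Gaussian noise, put
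$$\Xi=B^\top Q^{-1}n+\nabla\log\varpi(\theta).$$
Integration by parts in $\theta$ gives $E(\hat\theta-\theta)\Xi^\top=I$ for each $Q$. The same holds when $Q$ is random and independent of $\theta$ and $\omega$. If $\theta$ and $\hat\theta$ are measurable with respect to a $\sigma$-field $\mathcal O$, the Cauchy–Schwarz inequality gives
$$E\|\hat f-f\|^2\ge\frac{(\operatorname{tr}N^2)^2}{E\|N\,E[\Xi\mid\mathcal O]\|^2}. \tag{14}$$
Taking $Q=I$ shows that $\liminf\rho(S)\ge1$. This settles the case where $\Lambda$ has at most $d$ points. Otherwise take $J$ from Lemma 3, and put $\tau=(J^{-1})_{00}\le1$ and $\tau'=(J'^{-1})_{00}$.

*Step 2: The noise.* Fix a small $\gamma>0$ and put $k=\lfloor\gamma m\rfloor$. Divide the stream into intervals $I_1,\dots,I_d$ of length $k$ and an interval $I_0$ containing the rest. Let $O$ and $R$ be independent Haar orthogonal $k\times k$ matrices. The order of the intervals, the position of a cut, and matrices $R_0,\dots,R_d$ are chosen as follows.

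| $d$ | before the cut | after the cut | $R_0,\dots,R_d$ |
|---|---|---|---|
| 1 | $I_1$ | $I_0$ | $R,\ I$ |
| 2 | $I_0,\ I_1$ | $I_2$ | $I,\ O,\ O$ |
| 3 | $I_1,\ I_2$ | $I_3,\ I_0$ | $R,\ I,\ O,\ O$ |

Write $B=B_0+B_*$, where $B_0$ keeps the rows in $I_0$ and is zero elsewhere. Regularity gives $\|B_*\|^2\le3\gamma+o(1)$, and $\mu\le k$ for large $m$.

For $i\ge1$, let $F_i$ be the $m\times k$ coordinate embedding of $I_i$. Let $F_0$ have $k$ orthonormal columns supported on $I_0$, whose span contains the range of $B_0$. Then $B_0=F_0\Phi$ for a $k\times\mu$ matrix with $\|\Phi\|\le1$. Put $\Pi=I-\sum_iF_iF_i^\top$ and define
$$Q=\sum_{i,j=0}^dJ_{ij}F_iR_iR_j^\top F_j^\top+\Pi,\qquad n=\sum_{i=0}^dF_iR_iz_i+n_\perp .$$
Here the rows of the $k\times(d+1)$ matrix $(z_0,\dots,z_d)$ are independent $\mathcal N(0,J)$ vectors, and $n_\perp\sim\mathcal N(0,\Pi)$. They are independent of each other and of $O$, $R$ and $\theta$.

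The eigenvalues of $Q$ are those of $J$ together with $1$, so they lie in $\Lambda$. Since $B_0^\top Q^{-1}B_0=\tau B_0^\top B_0$, the least singular value of $Q^{-1/2}B$ is at least $\sqrt\tau-2\|B_*\|$. Hence
$$\mathcal E(Q)\le\frac{\operatorname{tr}N^2}{(\sqrt\tau-2\sqrt{3\gamma}-o(1))^2}. \tag{15}$$

Write $z_d=\sum_{i<d}b_iz_i+sg$, where $g$ is standard Gaussian and independent of $z_0,\dots,z_{d-1}$. The block inversion formula for $J$ gives
$$B_0^\top Q^{-1}n=\Phi^\top R_0\sum_{i<d}(J'^{-1})_{0i}z_i+c\,\zeta,\qquad\zeta=\Phi^\top R_0g, \tag{16}$$
with $c^2=\tau-\tau'\le1$. The first term has covariance at most $\tau'I$.

*Step 3: The learner loses the term $\zeta$.* Let $M$ be the state at the cut, and let
$$\mathcal S=(\theta,\ \omega,\ n_\perp,\ z_0,\dots,z_{d-1},\ Oz_0,\dots,Oz_{d-1}).$$
Let $\mathcal O$ be generated by $M$, $\mathcal S$, $R$ and, when $d\ge2$, the vector $h=Og$. Because $J$ is tridiagonal, the covariances revealed after the cut do not involve $O$. The sample values after the cut are also $\mathcal O$-measurable, and hence so is $\hat\theta$. We claim that
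$$E\|E[\zeta\mid\mathcal O]\|^2=o(\mu). \tag{17}$$

When $d=1$, $R$ is independent of $(M,\mathcal S,g)$, so $E[\zeta\mid\mathcal O]=\Phi^\top R\,E[g\mid M,\mathcal S]$. Averaging over $R$ and applying Lemma 4 conditionally on $\mathcal S$ bounds the left side of eq.(17) by $2S\mu/k$. This is $o(\mu)$ for $S=o(m)$.

When $d\ge2$, $M$ is a function of $(O,\mathcal S)$. The vector $h$ is standard Gaussian, and $h$, $R$ and $(O,\mathcal S)$ are independent. Therefore
$$E[\zeta\mid\mathcal O]=\Phi^\top R_0\bar O^\top h,\qquad\bar O=E[O\mid M,\mathcal S],$$
and the left side of eq.(17) equals $E\|\bar OR_0^\top\Phi\|_F^2$.

Let $P_0$ be the orthogonal projection onto the span of $z_0,\dots,z_{d-1}$. Given $\mathcal S$, the matrix $OP_0$ is known, and $O(I-P_0)$ is a Haar isometry between two known subspaces of dimension $k-d$. By Lemma 4,
$$\bar O=OP_0+\bar Y,\qquad E\|\bar Y\|_F^2\le\frac{6S}{k-d},$$
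and the two summands have orthogonal ranges. Since $EP_0=(d/k)I$, the left side of eq.(17) is at most
$$\frac{2\mu}k+\frac{6S}{k-2}\quad(d=2),\qquad\frac\mu k\Big(3+\frac{6S}{k-3}\Big)\quad(d=3).$$
In the second case we have averaged over $R_0=R$. These bounds are $o(\mu)$ for $S=o(m\mu)$ and $S=o(m^2)$, respectively. This proves eq.(17).

*Step 4: The ratio.* Regularity gives $\mu\|N\|^2\le C_0^2\operatorname{tr}N^2$, and $B_*^\top Q^{-1}n$ has covariance at most $\|B_*\|^2I$. Eqs.(16) and (17) and the triangle inequality therefore yield
$$\big(E\|N\,E[\Xi\mid\mathcal O]\|^2\big)^{1/2}\le\big(\sqrt{\tau'}+\sqrt{3\gamma}+o(1)\big)\sqrt{\operatorname{tr}N^2}.$$
All error terms are uniform over $S$-bit learners. With eqs.(14) and (15), this gives
$$\liminf\rho(S)\ge\Big(\frac{\sqrt\tau-2\sqrt{3\gamma}}{\sqrt{\tau'}+\sqrt{3\gamma}}\Big)^2 .$$
As $\gamma\to0$, the right side tends to $\tau/\tau'=\rho_d$. ■

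## 5 Numerical illustration

Consider trigonometric polynomials with $\mu$ of order $m^{1/3}$, independent uniform sample points, $\Lambda=[1,\kappa]$ and $S=\lfloor m^\alpha\rfloor$. Theorem 2 and eq.(3) give the following limits of $\rho(S)$.

| memory exponent | limit | $\kappa=10$ | $\kappa=100$ | $\kappa=1000$ |
|---|---|---|---|---|
| $2/3<\alpha<1$ | $\rho_1$ | 3.03 | 25.50 | 250.50 |
| $1<\alpha<4/3$ | $\rho_2$ | 1.34 | 6.89 | 63.13 |
| $4/3<\alpha<2$ | $\rho_3$ | 1.08 | 3.45 | 28.43 |

For $\kappa=10$, the recursion in eq.(6) comes within about eight percent of IPL without storing an $m\times m$ matrix. For $\kappa=1000$, every learner with subquadratic memory loses a factor of more than 28 in the worst case.

## 6 Conclusion

For regular sampling and worst-case streamed covariance, the quadratic storage of IPL cannot be avoided. In fixed dimension, a rounded copy of the covariance matrix is an optimal summary to leading order as $\ell$ grows. Below the quadratic scale, polynomial weights of degrees zero, one and two attain the exact minimax ratios, and no other method improves on degree two.

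A gap of $O(\log\ell)$ bits per entry remains in Theorem 1, and Theorem 2 does not describe the transitions between its three ranges. The lower bounds do not apply when the covariance is known in advance or has a short description.

## Appendix

### A Proof of Lemma 1

Let $K=Q^{1/2}WQ^{1/2}$, $V=(A^\top Q^{-1}A)^{-1/2}$, $U=Q^{-1/2}AV$ and $Y=U^\top KU$. Then $U^\top U=I$. The estimator is unbiased, with covariance $VY^{-1}U^\top K^2UY^{-1}V$. Since $K^2\preceq(a+b)K-abI$,
$$Y^{-1}U^\top K^2UY^{-1}\preceq(a+b)Y^{-1}-abY^{-2}\preceq\frac{(a+b)^2}{4ab}I .$$
Multiply by $V$ on both sides and take the trace. ■

### B Proof of Lemma 2

After an affine change of variables, $P'$ is standard Gaussian and $P=\prod_i\mathcal N(b_i,1+t_i)$, where $\sum t_i^2$ and $\sum b_i^2$ are at most $1/16$. Gaussian integration gives
$$E_P\Big(\frac{dP'}{dP}\Big)^2=\prod_i\frac{1+t_i}{\sqrt{1+2t_i}}\exp\frac{b_i^2}{1+2t_i}\le\exp\sum_i(t_i^2+2b_i^2)\le2 .$$
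Put $\Delta^2=E_P\|h-Tz-c\|^2$. By the Cauchy–Schwarz inequality, $Tz+c$ is within $\sqrt2\Delta$ of $h$ in $L^1(P')$. It is therefore within $2\sqrt2\Delta$ of a nearest affine function. Among the latter we may select the one with the least coefficient norm.

For a standard Gaussian vector $g$, a matrix $U$ and a vector $v$, symmetry gives $E\|Ug+v\|\ge E\|Ug\|\ge\sqrt{2/\pi}\,\|U\|$. Apply this with $U=(\hat T-T)\Sigma'^{1/2}$, and note that $2\sqrt\pi<4$. ■

### C Proof of Lemma 3

Let $\phi$ attain eq.(2). Since $\Lambda$ has more than $d$ points, $\delta_d>0$. The origin lies in the convex hull of
$$\{\phi(t)(t,\dots,t^d):\ t\in\Lambda,\ |\phi(t)|=\delta_d\},$$
since otherwise a separating hyperplane would give a perturbation of $\phi$ with smaller maximum. By Carathéodory's theorem, there is a probability measure $\nu$ on at most $d+1$ of these points with $\int\phi(t)t^i\,d\nu=0$ for $1\le i\le d$. Any $d$ of the vectors are linearly independent, so the support has exactly $d+1$ points. Orthogonality gives
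$$\min_{\deg\chi<d}\int(1-t\chi(t))^2\,d\nu=\int\phi^2\,d\nu=\delta_d^2 .$$

Put $\tau=1/\int t\,d\nu$ and $d\nu'=\tau t\,d\nu$. Let $J$ represent multiplication by $t$ on $L^2(\nu')$ in the basis of orthonormal polynomials. It is tridiagonal, its eigenvalues are the support points, and $(J^{-1})_{00}=\int t^{-1}d\nu'=\tau$. Moreover,
$$(J'^{-1})_{00}=\max_{\deg\chi<d}\int(2\chi-t\chi^2)\,d\nu'=\tau\max_{\deg\chi<d}\int\big(1-(1-t\chi)^2\big)\,d\nu=\tau(1-\delta_d^2).\qquad■$$

### D Proof of Lemma 4

Suppose that $E\exp\langle T,Y\rangle\le\exp(v\|T\|^2/2)$ for all $T$ in a Euclidean space. Consider a value of $M$ with probability $p$ and conditional mean $\bar Y$. Jensen's inequality with $T=\bar Y/v$ gives $\|\bar Y\|^2\le2v\ln(1/p)$. Averaging over the values of $M$ gives $E\|E[Y\mid M]\|^2\le2vS$. For a standard Gaussian vector, $v=1$.

For the Haar matrix, take the polar decomposition $G=OV$ of a standard Gaussian $k\times k$ matrix. Then $O$ is Haar and independent of $V$, and $EV=cI$ by invariance. We have $E\operatorname{tr}V^2=k^2$ and $E\operatorname{tr}V^4=k^2(2k+1)$. Hölder's inequality gives
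$$c^2=\frac{(E\operatorname{tr}V)^2}{k^2}\ge\frac{(E\operatorname{tr}V^2)^3}{k^2\,E\operatorname{tr}V^4}\ge\frac k3 .$$
Since $O=E[G\mid O]/c$, Jensen's inequality shows that $v=3/k$ is admissible for the Frobenius inner product. ■
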